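# Sharp scaling of the smallest gap of Dicke simulators at and just beyond the superradiant threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the spectral gap of a multimode Dicke model can be made near the superradiant threshold by engineering the qubit-photon couplings. Consider $N$ qubits and any number of modes with a common positive frequency. Suppose that the squared operator norm of the real coupling matrix is at most $1+\theta$ times its mean-field critical value, with $0\le\theta\le1$. At fixed frequencies, we prove that the gap is at least $c\,(\theta^{1/2}+N^{-1/3})\exp(-CN\theta^{3/2})$, however disordered or frustrated the couplings are. A single mode storing a single pattern attains this bound, up to the values of $c$ and $C$. The same bound holds for every transverse-field Ising model whose interaction matrix has spectral width at most $1+\theta$ times the transverse field. The proof exchanges the endpoints of two imaginary-time paths by means of a four-function Prékopa–Leindler inequality.

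---

The gap between the two lowest levels of a quantum simulator matters both for storage and for computation. Information kept in nearly degenerate ground states needs a very small gap. An adiabatic computation needs a large one [1,2]. In a programmable device it is therefore natural to ask which gaps can be produced with a given interaction strength.

For light-matter systems the basic example is the Dicke model [3], with its superradiant transition [4,5]. The single-mode case is well understood. Its gap closes as $N^{-1/3}$ at the critical point, like that of the infinite-range Ising model [6,7]. Beyond that point the gap is an exponentially small tunnel splitting, as in other mean-field models [8]. These results, and the rigorous spectral theory of mean-field spin systems [9], rely on the permutation symmetry of the qubits.

Rotondo, Cosentino Lagomarsino and Viola [10] gave up this symmetry. For a finite number $M$ of modes with random couplings they found a Hopfield landscape, with $2M$ degenerate mean-field ground states above the usual threshold. They proposed to engineer the couplings in order to store patterns and to solve optimization problems by annealing. Their calculation concerns the thermodynamic limit, so it leaves open how accurate the degeneracy can be at finite size. Many modes and well-chosen frustration might conceivably give a far smaller splitting than one mode does, or close the gap faster at the transition.

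In this Letter we show that this does not happen as long as the squared coupling is at most twice its critical value. We prove a lower bound on the gap that holds for every size, every number of modes and every coupling matrix in this range. We also prove that one stored pattern saturates the bound, up to universal constants in the prefactor and in the exponent. The single-mode scaling laws are the familiar ones. The new statement is that no other choice of couplings goes below them.

The closest earlier results concern classical Ising models with arbitrary interactions. Their Glauber dynamics relaxes quickly when the spectral width of the interaction matrix is below the Curie–Weiss threshold [11]. Chen, Chen, Yin and Zhang showed that at the threshold the Curie–Weiss model has the longest mixing time, up to a logarithmic factor [12]. On the quantum side, Vuong has recently studied the computational complexity of transverse-field Ising models in terms of the corresponding mean-field threshold [13]. We know of no earlier sharp bound on the Hamiltonian gap for arbitrary couplings at or beyond that threshold.

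We consider the Hamiltonian
$$
H=\omega\sum_{k=1}^M a_k^\dagger a_k+\Delta\sum_{i=1}^N\sigma_i^z+\frac{\Omega}{2\sqrt N}\sum_{i,k}g_{ik}(a_k+a_k^\dagger)\sigma_i^x+\sum_{i=1}^N h_i\sigma_i^x ,
\tag{1}
$$
with $\omega,\Delta>0$, an arbitrary real matrix $g$, and arbitrary real biases $h_i$. For $h=0$ this is the model of Ref. [10]. We include a factor $1/2$ in the coupling so that the mean-field threshold is $\Omega_c^2=2\omega\Delta$, the value given there for $\omega=1$. Let $\gamma=E_1-E_0$ be the gap of $H$ on the full Hilbert space, and set
$$
\eta=\frac{\Omega^2}{\Omega_c^2}\,\frac{\|g\|^2}{N},\qquad \mu=\min(\omega,\Delta),\qquad N_*=\frac{N\Delta}{\mu},
\tag{2}
$$
where $\|g\|$ is the largest singular value. For independent random signs with $M\ll N$ one has $\|g\|^2/N\to1$, so $\eta=1$ is the threshold of Ref. [10]. Throughout, $c$ and $C$ denote positive universal constants whose values may change between formulas.

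Our main result is the following. *For all $N,M\ge1$, all $0\le\theta\le1$, and all parameters in Eq. (1) with $\eta\le1+\theta$,*
$$
\gamma\ \ge\ c\,\mu\left(\theta^{1/2}+N_*^{-1/3}\right)\exp\left(-CN_*\theta^{3/2}\right).
\tag{3}
$$
*Conversely, for $M=1$, $g_{i1}=\pm1$, $h=0$ and $\eta=1+\theta$, with any $N\ge1$ and $0\le\theta\le1$,*
$$
\gamma\ \le\ C\,\mu\left(\theta^{1/2}+N_*^{-1/3}\right)\exp\left(-cN_*\theta^{3/2}\right).
\tag{4}
$$

The constants do not depend on the ratio $\omega/\Delta$. For $N=1$ and $\omega\ll\Delta$, the two bounds give the critical gap of order $\omega(\omega/\Delta)^{1/3}$ found in the Rabi model [7]. In the opposite limit $\omega\to\infty$ the photons can be eliminated, which leaves
$$
H_J=\Delta\sum_i\sigma_i^z+\sum_i h_i\sigma_i^x-\frac12\sum_{i,j}J_{ij}\sigma_i^x\sigma_j^x .
$$
*For every real symmetric $J$ with $\lambda_{\max}(J)-\lambda_{\min}(J)\le(1+\theta)\Delta$, where $0\le\theta\le1$, and for every $h$,*
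$$
\gamma(H_J)\ \ge\ c\,\Delta\left(\theta^{1/2}+N^{-1/3}\right)\exp\left(-CN\theta^{3/2}\right).
\tag{5}
$$
*The reverse inequality, with other constants, holds for $J_{ij}=(1+\theta)\Delta/N$ and $h=0$.*

We now describe the argument, whose details are in the supporting material. Take $\mu$ as the unit of energy, so that $\omega,\Delta\ge1$ and $N_*=N\Delta$. Put $x_k=(a_k+a_k^\dagger)/\sqrt{2\omega}$, and rotate each qubit so that $\sigma^z_i\to-X_i$ and $\sigma^x_i\to-Z_i$. Up to a constant,
$$
H=\tfrac12|p|^2+\tfrac12\omega^2|x|^2-\Delta\sum_iX_i-\sum_i\big(h_i+(Bx)_i\big)Z_i ,
\tag{6}
$$
where $B=\Omega\sqrt{\omega/2N}\,g$ and $\|B\|^2=\eta\,\omega^2\Delta$. On $L^2(\mathbb R^M\times\{\pm1\}^N)$ this operator has discrete spectrum, and $e^{-tH}$ has a strictly positive kernel. The ground state is therefore unique and positive.

Integrating out the qubits gives an action for the photon paths. For $\eta\le1$ this action is convex, which is the setting of the methods of Brascamp and Lieb [14] and of Bauerschmidt and Bodineau [11]. The convexity degenerates at $\eta=1$ and fails beyond it. We use instead an inequality between two replicas.

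Let $L\ge L_0$, where $L_0$ is universal, and put $Q=e^{-6L(H-E_0)}$. For all nonnegative $f_1,f_2\in L^2$,
$$
\langle f_1,Qf_2\rangle^2\ \ge\ e^{-\Gamma}\,\langle Rf_1,QRf_1\rangle\,\langle Rf_2,QRf_2\rangle ,
\tag{7}
$$
where
$$
\Gamma=CN_*\left(\theta^2L+L^{-3}\right),\qquad R=e^{-\kappa|x|^2},\qquad \kappa=CL^{-5}.
\tag{8}
$$
Thus, if the system can remain in each of two regions for an imaginary time $6L$, it can also pass from one to the other at a controlled cost. As in Hopf's theorem on positive kernels [15], such a bound on a cross-ratio implies a gap.

To prove Eq. (7), we take one path that starts and ends in each region. We slowly contract both paths to their common midpoint, and then separate them again with their roles exchanged. For $\eta\le1$, the field energy saved by the contraction pays for the linear response of the qubits. The remaining losses are of relative order $\theta+L^{-2}$, and the saturation of the two-level response keeps them bounded. The total cost is $\Gamma$, for every pair of paths and any number of modes. An inequality of Cordero-Erausquin and Maurey [16] then turns this comparison of paths into Eq. (7).

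We apply Eq. (7) to the positive and negative parts of a first excited state and obtain $\gamma\ge (c/L)e^{-C\Gamma}$. Choosing $L$ of order $\min(\theta^{-1/2},N_*^{1/3})$ gives Eq. (3).

The first consequence concerns storage. Any family of nearly degenerate ground states is spread over at least the energy in Eq. (3). At fixed frequencies, a splitting smaller than every power of $N$ requires
$$
\theta\gg(\log N/N)^{2/3},
$$
whatever the couplings are. By Eq. (4), this condition is already sufficient with one pattern. Additional modes can increase the number of stored patterns, but for $\eta\le2$ they can improve the exponent of the ground-state splitting by at most a constant factor.

The second consequence concerns annealing. Start from the product ground state of $H_J$ at $J=0$, and increase the interactions linearly over a time $T$ to any $J$ allowed in Eq. (5). That bound holds along the whole path. After a constant is removed, the derivative of the Hamiltonian along the path has norm at most $N\Delta$. The adiabatic theorem [2, Theorem 3] then bounds the final error by
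$$
\frac CT\left(\frac{N\Delta}{\gamma_{\min}^2}+\frac{N^2\Delta^2}{\gamma_{\min}^3}\right).
$$
Hence a time $T=CN^3e^{CN\theta^{3/2}}/(\Delta\epsilon)$ gives error at most $\epsilon$ on every instance. The annealer crosses the threshold and reaches $\theta\sim(\log N/N)^{2/3}$ in polynomial time, regardless of the problem encoded in $J$.

In conclusion, for $1\le\eta\le2$ the smallest gap available to the simulators of Ref. [10] has the same scaling as the gap of the original Dicke model. We have not determined the best constant in the exponent. The results concern the closed system and its two lowest levels, and do not cover the late stage $\Delta\to0$ of an anneal.

---

# Supporting material

Here we prove Eqs. (7), (3), (4) and (5), in this order. In Secs. S.I–S.III we use the form (6) and the units $\mu=1$, so that $\omega,\Delta\ge1$ and $N_*=N\Delta\ge N$.

## S.I. Derivation of Equation (7)

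We use the following case of Theorem 1.6 of Ref. [16].

*Let $\chi$ be a diagonal $D\times D$ matrix with entries in $[-1,1]$. Let $F_1,\dots,F_4$ be nonnegative integrable Borel functions on $\mathbb R^D$ such that*
$$
F_1(u+v)\,F_2(u-v)\le F_3(u+\chi v)\,F_4(u-\chi v)\qquad\text{for all }u,v\in\mathbb R^D .
\tag{S.1}
$$
*Then $\int F_1\int F_2\le\int F_3\int F_4$.*

That theorem requires the linear map $(u+v,u-v)\mapsto(u+\chi v,u-\chi v)$ to be a Euclidean contraction that fixes all pairs $(u,u)$. Both conditions hold here.

### One qubit in a time-dependent field

Let $s(\tau)=\pm1$ be the Markov process that flips at rate $\Delta$. For an interval $I$ and a bounded field $f$, define
$$
z_I[f](\sigma,\sigma')=\mathbb E\left[e^{\int_I fs}\,\mathbf 1\{s\text{ ends at }\sigma'\}\ \middle|\ s\text{ starts at }\sigma\right].
$$
This $2\times2$ matrix is the time-ordered exponential of $\Delta(X-1)+fZ$. It has positive entries, it is multiplicative under concatenation of intervals, and its determinant is $e^{-2\Delta|I|}$ for every $f$.

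Spin reversal and the Cauchy–Schwarz inequality give
$$
z_I[f](+,-)\,z_I[f](-,+)=z_I[f](+,-)\,z_I[-f](+,-)\ge z_I[0](+,-)^2 .
$$
The cross-ratio of the matrix equals one plus the determinant divided by this product. It is therefore largest at $f=0$:
$$
1\le\frac{z_I[f](+,+)\,z_I[f](-,-)}{z_I[f](+,-)\,z_I[f](-,+)}\le\coth^2(\Delta|I|).
\tag{S.2}
$$
This is an elementary one-dimensional instance of the principle that zero field maximizes boundary influence [17].

From now on let $I=[-2L,2L]$, and set
$$
d(\tau)=2L-|\tau|,\qquad (Ky)(\tau)=\int_I\Delta e^{-2\Delta|\tau-\tau'|}\,y(\tau')\,d\tau' .
$$
Let $m_f(\tau)$ be the mean of $s(\tau)$ under the normalized weight $e^{\int_I fs}$, with both end values fixed. Let $m'_f(\tau)$ be the same mean for any other choice of end values. We claim that, for all bounded $f$ and $w$,
$$
|m_{f+w}(\tau)-m'_{f-w}(\tau)|\le2\tanh\frac{(K|w|)(\tau)}{\Delta}+4e^{-2\Delta d(\tau)} .
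\tag{S.3}
$$

By Eq. (S.2), the joint law of $s=s(\tau)$ and $s'=s(\tau')$ at two interior times is proportional to $e^{kss'+b s+b's'}$, with $0\le\tanh k\le e^{-2\Delta|\tau-\tau'|}$. We have $\mathbb E[s'|s]=\tanh(b'+ks)$ and
$$
|\tanh(b'+k)-\tanh(b'-k)|\le2\tanh|k| .
\tag{S.4}
$$
It follows that
$$
0\le\operatorname{Cov}(s(\tau),s(\tau'))\le\big(1-m_f(\tau)^2\big)\,e^{-2\Delta|\tau-\tau'|}.
$$
Consequently $|\partial_t\operatorname{artanh}m_{f+tw}(\tau)|\le(K|w|)(\tau)/\Delta$. Integrating over $-1\le t\le1$ and using Eq. (S.4) gives the first term of Eq. (S.3).

Next apply Eqs. (S.2) and (S.4) to the interval between $\tau$ and one end of $I$. They show that changing that end value changes the mean by at most $2e^{-2\Delta d(\tau)}$. The two ends together give the second term.

### The contraction profile

Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $A\ge1$ be a constant, chosen below. For $L\ge L_0=\sqrt{2A}$, put
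$$
\varepsilon=2A/L^2,\qquad\varphi_L(\tau)=\varphi(\tau/L),\qquad\bar\zeta=\varepsilon^2+(1-\varepsilon^2)\varphi_L^4 .
$$
Then $\bar\zeta^{1/2}\ge\max(\varphi_L^2,\varepsilon)$ and $|\bar\zeta''|\le CL^{-2}\varphi_L^2$.

Let $\bar K$ be convolution on $\mathbb R$ with the probability density $\Delta e^{-2\Delta|\tau|}$. It satisfies $\bar K\bar\zeta-\bar\zeta=\bar K\bar\zeta''/(4\Delta^2)$. Since $\varphi$ is Lipschitz and $\Delta\ge1$, we also have $\bar K\varphi_L^2\le2\varphi_L^2+CL^{-2}$. Hence
$$
|\bar\zeta''|+|\bar K\bar\zeta-\bar\zeta|\le C_1L^{-2}\bar\zeta^{1/2},
\tag{S.5}
$$
where $C_1$ depends only on $\varphi$. We now fix $A=32\max(1,C_1)$.

On $[-3L,3L]$ define
$$
\zeta(\tau)=\begin{cases}\bar\zeta(\tau),&|\tau|\le2L,\\ \varepsilon^2\left[1-(|\tau|/L-2)^3\right],&2L\le|\tau|\le3L.\end{cases}
$$
This function is $C^2$, equals $1$ on $[-L,L]$, and vanishes at $\pm3L$. On the two outer intervals it is concave, with slope at most $3\varepsilon^2/L$ in absolute value. Put $q=1-\zeta/2\in[\tfrac12,1]$.

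Assume for now that $\theta\le1/(2A)$. Define
$$
\alpha=A\theta+AL^{-2}\bar\zeta^{-1/2}\ \text{ on }I,\qquad\alpha=1\ \text{ on the outer intervals}.
$$
Then $32\theta\le\alpha\le1$. On $I$ we have $\varphi_L\le Cd/L$ and $\bar\zeta^{1/2}\le\varepsilon+\varphi_L^2$, so that $\alpha\ge1/(2+Cd^2)$. Therefore
$$
e^{-2\Delta d}\le C\alpha^{3/2}\ \text{ on }I,\qquad\int_{-3L}^{3L}\zeta\alpha^2\le C\left(\theta^2L+L^{-3}\right).
\tag{S.6}
$$

Introduce the grid $\tau_j=j\delta$, $|j|\le n$, where $L/\delta$ is an integer and $n\delta=3L$. We identify a function on the grid with the step function that takes the value at the nearest grid point. From here on, $\zeta$ and $q$ denote these step functions. Let $D^2\zeta_j=(\zeta_{j+1}-2\zeta_j+\zeta_{j-1})/\delta^2$ for $|j|<n$, and $D^2\zeta_{\pm n}=0$.

For all sufficiently small $\delta$, Eq. (S.6) remains true, and
$$
D^2\zeta\le\frac{\alpha\zeta}{16}\ \text{ everywhere},\qquad K\zeta\le\zeta+\frac{\alpha\zeta}{16},\quad Kq\le q+\frac{\alpha\zeta}{16}\ \text{ on }I .
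\tag{S.7}
$$
To see this on $I$, note that $K\le\bar K$ on nonnegative functions. Equation (S.5) then gives these inequalities for the smooth profile, with $32$ in place of $16$. They survive discretization because $\alpha\zeta$ is bounded below on $I$. On the outer intervals $D^2\zeta\le0$ by concavity, except possibly in the cells at $\pm2L$. There $\zeta=\varepsilon^2$, while $D^2\zeta\to0$ as $\delta\to0$.

### The comparison of paths

For a path $x=(x_{-n},\dots,x_n)$ in $\mathbb R^M$ and for $\sigma,\sigma'\in\{\pm1\}^N$, let
$$
S(x)=\sum_{j=-n}^{n-1}\frac{|x_{j+1}-x_j|^2}{2\delta}+\frac{\omega^2}2\int_{-3L}^{3L}|x|^2,
$$
$$
W(x;\sigma,\sigma')=e^{-S(x)}\prod_i z\big[h_i+(Bx)_i\big](\sigma_i,\sigma_i'),
$$
where $z$ without a subscript refers to $[-3L,3L]$. Put
$$
\xi=1-\zeta,\qquad\chi_j=-\operatorname{sgn}(j)\,\xi_j,\qquad\kappa=\frac{3\varepsilon^2}{2L}=6A^2L^{-5}.
$$
The multiplier $\chi$ goes from $1$ at the left end to $-1$ at the right end, and vanishes on $[-L,L]$. We shall prove that, for all paths $u,v$ and all end values,
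$$
\begin{aligned}
&W(u+v;\sigma,\sigma')\,W(u-v;\rho,\rho')\\
&\qquad\le e^{\Gamma+2\kappa(|v_{-n}|^2+|v_n|^2)}\;W(u+\chi v;\sigma,\rho')\,W(u-\chi v;\rho,\sigma').
\end{aligned}
\tag{S.8}
$$

*Photons.* Since $S$ is quadratic and $S(\chi v)=S(\xi v)$, the total photon action decreases by $G=2S(v)-2S(\xi v)$. We use the identity
$$
\begin{aligned}
|\xi_{j+1}v_{j+1}-\xi_jv_j|^2={}&\xi_j\xi_{j+1}|v_{j+1}-v_j|^2\\
&+(\xi_{j+1}-\xi_j)\left(\xi_{j+1}|v_{j+1}|^2-\xi_j|v_j|^2\right).
\end{aligned}
$$
Sum the last term by parts, and use $0\le\xi\le1$ and $1-\xi^2=2\zeta q$. This gives
$$
G\ge\int\left(2\omega^2\zeta q-\xi D^2\zeta\right)|v|^2-2\kappa\left(|v_{-n}|^2+|v_n|^2\right).
$$
Set $y_i=|(Bv)_i|/\Delta$. The hypothesis $\eta\le1+\theta$ says that $\Delta\sum_iy_i^2\le(1+\theta)\omega^2|v|^2$. Together with Eq. (S.7) and $\omega\ge1$, this yields
$$
\begin{aligned}
G+2\kappa\left(|v_{-n}|^2+|v_n|^2\right)&\ge\frac{\Delta}{1+\theta}\sum_i\int\zeta\left(2q-\frac\alpha{16}\right)y_i^2\\
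&\ge\Delta\sum_i\int\zeta\left(2q-\frac\alpha8\right)y_i^2 .
\end{aligned}
\tag{S.9}
$$
The last step uses $2\theta\le\alpha/16$. No other property of $B$ enters the proof of Eq. (7).

*Contraction of one qubit.* Fix $i$ and drop this index. Write $f=h_i+(Bu)_i$, $w=(Bv)_i$ and $w_t=(1-t\zeta)w$. Fix arbitrary values at $\pm2L$ for each of the two replicas, and consider the corresponding matrix entries in
$$
\Phi(t)=\log z_I[f+w_t]+\log z_I[f-w_t].
$$
Differentiation gives
$$
\Phi(0)-\Phi(1)=\int_0^1dt\int_I\zeta w\left(m_{f+w_t}-m'_{f-w_t}\right).
$$
For $r\ge0$ we have $\tanh r\le(1-\alpha)r+\alpha^{3/2}$. Indeed, for $\alpha<1$ the difference $\tanh r-(1-\alpha)r$ is largest where $\tanh r=\sqrt\alpha$, and there $r\ge\sqrt\alpha$. The case $\alpha=1$ is immediate.

Using this inequality, Eqs. (S.3) and (S.6), and $\int_0^1(1-t\zeta)\,dt=q$, we obtain
$$
\Phi(0)-\Phi(1)\le\Delta\int_I\left[2(1-\alpha)\zeta\,y\,K(qy)+C\zeta\alpha^{3/2}y\right].
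$$
In the first term use $2y(\tau)y(\tau')\le y(\tau)^2+y(\tau')^2$ and the symmetry of $K$. By Eq. (S.7) and $\frac12\le q\le1$,
$$
\begin{aligned}
\int_I2(1-\alpha)\zeta\,y\,K(qy)&\le\int_I\big[(1-\alpha)\zeta\,Kq+q\,K\zeta\big]y^2\\
&\le\int_I\zeta\left(2q-\frac{3\alpha}8\right)y^2 .
\end{aligned}
$$
In the second term use $C\alpha^{3/2}y\le\alpha y^2/4+C^2\alpha^2$. Thus
$$
\Phi(0)-\Phi(1)\le\Delta\int_I\zeta\left[\left(2q-\frac\alpha8\right)y^2+C\alpha^2\right].
$$

On an outer interval, replacing $w$ by $\xi w$ changes the logarithm of any matrix entry by at most $\int\zeta|w|$. For the two replicas together this is at most
$$
2\Delta\int\zeta y\le\Delta\int\zeta\left(y^2/2+2\right).
$$
Since $\alpha=1$ there, this is bounded by an expression of the same form. Multiply the estimates for the three intervals and sum over the values at $\pm2L$. The result is
$$
\begin{aligned}
&\log\frac{z[f+w](\sigma,\sigma')\;z[f-w](\rho,\rho')}{z[f+\xi w](\sigma,\sigma')\;z[f-\xi w](\rho,\rho')}\\
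&\qquad\le\Delta\int_{-3L}^{3L}\zeta\left[\left(2q-\frac\alpha8\right)y^2+C\alpha^2\right].
\end{aligned}
\tag{S.10}
$$

*Exchange of the right halves.* On $[-L,L]$ both contracted fields equal $f$. We can therefore write
$$
z[f\pm\xi w]=U_\pm PV_\pm,\qquad z[f\pm\chi w]=U_\pm PV_\mp ,
$$
where $P=z_{[-L,L]}[f]$, and the positive matrices $U_\pm$ and $V_\pm$ belong to $[-3L,-L]$ and $[L,3L]$. By Eq. (S.2), for all values of the four indices,
$$
P(s_1,s_1')P(s_2,s_2')\le\coth^2(2\Delta L)\,P(s_1,s_2')P(s_2,s_1').
$$
Multiply by $U_+(\sigma,s_1)V_+(s_1',\sigma')U_-(\rho,s_2)V_-(s_2',\rho')$ and sum. This gives
$$
\begin{aligned}
&z[f+\xi w](\sigma,\sigma')\;z[f-\xi w](\rho,\rho')\\
&\qquad\le\coth^2(2\Delta L)\;z[f+\chi w](\sigma,\rho')\;z[f-\chi w](\rho,\sigma').
\end{aligned}
\tag{S.11}
$$

Now combine Eqs. (S.10) and (S.11) for all qubits. The terms in $y_i^2$ are cancelled by Eq. (S.9). By Eq. (S.6), what remains is
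$$
CN\Delta\int\zeta\alpha^2+2N\log\coth(2\Delta L)\le CN_*\left(\theta^2L+L^{-3}\right).
$$
This proves Eq. (S.8) for $\theta\le1/(2A)$.

For $1/(2A)<\theta\le1$, keep the same $\zeta$ and take $\alpha=1$ everywhere. The bound $D^2\zeta\le\zeta/16$ still holds. The first line of Eq. (S.9) then provides at least $\frac\Delta4\sum_i\int\zeta y_i^2$. In place of Eq. (S.10), use the crude bound
$$
2\Delta\int\zeta y\le\Delta\int\zeta\left(y^2/4+4\right)
$$
on the whole interval. The contraction now costs at most $24N_*L\le96A^2N_*\theta^2L$. Equation (S.11) is unchanged, so Eq. (S.8) holds in this case too.

### Integration

Choose Borel representatives of $f_1$ and $f_2$. For fixed end values, define
$$
\begin{aligned}
F_1(x)&=(Rf_1)(x_{-n},\sigma)\,(Rf_1)(x_n,\sigma')\,W(x;\sigma,\sigma'),\\
F_2(x)&=(Rf_2)(x_{-n},\rho)\,(Rf_2)(x_n,\rho')\,W(x;\rho,\rho'),\\
F_3(x)&=e^{\Gamma}f_1(x_{-n},\sigma)\,f_2(x_n,\rho')\,W(x;\sigma,\rho'),\\
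F_4(x)&=f_2(x_{-n},\rho)\,f_1(x_n,\sigma')\,W(x;\rho,\sigma').
\end{aligned}
$$
We have $\chi_{-n}=1$, $\chi_n=-1$ and $2|v_j|^2\le|u_j+v_j|^2+|u_j-v_j|^2$. Hence Eq. (S.8) implies Eq. (S.1). We integrate and sum over $\sigma,\sigma',\rho,\rho'$.

Up to a common normalization, each of the four resulting factors is a matrix element of
$$
\left(e^{-\delta V/2}e^{-\delta|p|^2/2}e^{-\delta V/2}\right)^{2n},\qquad V=H-\tfrac12|p|^2 .
$$
The matrix-valued potential $V$ is bounded below. By the Trotter formula, this product converges strongly to $e^{-6LH}$ as $\delta\to0$. Equation (7) follows. ∎

## S.II. Derivation of Equation (3)

We may assume $M\le N$. Otherwise an orthogonal transformation of the modes decouples $M-N$ of them, and the decoupled modes have gap $\omega\ge1$.

Fix $L\ge L_0$ and put $\lambda=e^{-6L\gamma}$. We show that
$$
\gamma\ge\frac cL\exp\left[-CN_*\left(\theta^2L+L^{-3}\right)\right].
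\tag{S.12}
$$
This is immediate if $\lambda<1/2$. So assume $\lambda\ge1/2$, which implies $\gamma\le1$.

First we bound the photon field at low energy. Let $e_s$ be the lowest eigenvalue of $-\sum_i(\Delta X_i+h_iZ_i)$. Using the photon vacuum as a trial state gives $E_0\le e_s+M\omega/2$. On the other hand,
$$
H\ge e_s+\tfrac12\omega^2|x|^2-\sqrt N\|B\||x|\ge e_s+\tfrac14\omega^2|x|^2-2N_* .
$$
Every state $\phi$ of mean energy at most $E_1$ therefore satisfies
$$
\big\||x|\phi\big\|^2\le14N_*\|\phi\|^2 .
\tag{S.13}
$$

Let $\psi=\psi_+-\psi_-$ be a real eigenfunction of energy $E_1$, split into its positive and negative parts. Both parts are nonzero, since $\psi$ is orthogonal to the positive ground state. Both belong to the form domain of $H$. Only the spin-flip term connects them, so $\langle\psi_+,H\psi_-\rangle\le0$ in the sense of forms. Pairing $H\psi=E_1\psi$ with $\psi_\pm$ shows that $\psi_\pm$ have mean energy at most $E_1$. The same is true of $Q\psi_\pm$, because imaginary-time evolution does not increase the mean energy.

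Pairing $Q\psi=\lambda\psi$ with $\psi_\pm$ gives
$$
0\le\langle\psi_+,Q\psi_-\rangle=\langle\psi_\pm,Q\psi_\pm\rangle-\lambda\|\psi_\pm\|^2\le(1-\lambda)\|\psi_\pm\|^2 .
\tag{S.14}
$$
In particular, $\langle\psi_\pm,Q\psi_\pm\rangle\ge\frac12\|\psi_\pm\|^2$.

Consider the symmetric probability measure on pairs of configurations whose density is proportional to $\psi_\pm(x,\sigma)\,Q(x,\sigma;x',\sigma')\,\psi_\pm(x',\sigma')$. By Cauchy–Schwarz and Eq. (S.13), its mean value of $|x|^2$ is
$$
\frac{\langle|x|\psi_\pm,|x|Q\psi_\pm\rangle}{\langle\psi_\pm,Q\psi_\pm\rangle}\le28N_* .
$$
Jensen's inequality then gives
$$
\langle R\psi_\pm,QR\psi_\pm\rangle\ge\tfrac12e^{-56\kappa N_*}\|\psi_\pm\|^2 .
$$
Insert this bound and Eq. (S.14) into Eq. (7), with $f_1=\psi_+$ and $f_2=\psi_-$. The norms cancel, and
$$
6L\gamma\ge1-\lambda\ge\tfrac12e^{-\Gamma/2-56\kappa N_*} .
$$
This proves Eq. (S.12).

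Finally choose $L=L_0/\max(\theta^{1/2},N_*^{-1/3})$, which is at least $L_0$. Then $N_*(\theta^2L+L^{-3})\le C(1+N_*\theta^{3/2})$, and Eq. (3) follows. ∎

## S.III. Derivation of Equation (4)

Conjugation by suitable $X_i$ removes the signs of the couplings. Writing $X,Y,Z$ for the sums of the Pauli matrices over all qubits, we have
$$
H=\tfrac12p^2+\tfrac12\omega^2x^2-\Delta X-b\,xZ,\qquad b=\sqrt{\eta\,\omega^2\Delta/N},\qquad\eta=1+\theta .
$$
The ground state $\psi_0$ is positive, smooth and rapidly decreasing. It is even under the parity that reverses $x$ and all the $Z_i$. We use the odd order parameter
$$
O=\begin{cases}x/\sqrt{N_*},&\text{if }\omega=1\le\Delta\quad\text{(first case)},\\ Z/N,&\text{if }\Delta=1<\omega\quad\text{(second case)}.\end{cases}
$$

For a real Lipschitz function $F$, let $\mathcal D(F)=\langle F(O)\psi_0,(H-E_0)F(O)\psi_0\rangle$. In the first case the ground-state representation gives $\mathcal D(F)=\langle F'(O)^2\rangle_{\psi_0}/(2N_*)$. In the second case it gives
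$$
\mathcal D(F)=\frac12\sum_{i,\sigma}\int\psi_0(x,\sigma)\,\psi_0(x,\sigma^i)\,\big[F(O(\sigma))-F(O(\sigma^i))\big]^2dx,
$$
where $\sigma^i$ is $\sigma$ with spin $i$ reversed. A spin flip changes $O$ by $2/N$. Bounding the product of the two wave functions by the mean of their squares, we find in both cases
$$
\mathcal D(F)\le\frac2{N_*}\Big\langle\sup_{|o-O|\le2/N_*}F'(o)^2\Big\rangle_{\psi_0}.
\tag{S.15}
$$
If $F$ is odd, then $\gamma\langle F(O)^2\rangle_{\psi_0}\le\mathcal D(F)$.

### States of low energy

Let $\phi$ be a normalized state with $\langle H\rangle\le E_0+e$, where $e\ge0$. Put $w=b\langle xZ\rangle$ and $\nu=\langle N-X\rangle$. Since $E_0\le\omega/2-N\Delta$,
$$
\omega\langle a^\dagger a\rangle+\Delta\nu\le w+e .
$$
In the first case, write $Z=S_-+S_-^\dagger$, where $S_-$ is the sum of the lowering operators toward $X_i=1$. Cauchy–Schwarz gives $\|S_-\phi\|^2\le N\nu/2$, and hence $w^2\le2b^2N\nu\langle x^2\rangle$. In the second case, $x=(a+a^\dagger)/\sqrt{2\omega}$ gives $w^2\le2b^2\langle a^\dagger a\rangle\langle Z^2\rangle/\omega$.

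Since $\eta\le2$, both estimates imply $w^2\le4N_*\langle O^2\rangle(w+e)$. Thus $w\le4N_*\langle O^2\rangle+e$, and
$$
w\le N_*r,\qquad\Delta\nu\le N_*r,\qquad\text{where}\quad r=4\langle O^2\rangle+\frac{2e}{N_*} .
\tag{S.16}
$$

Let $\mathcal P=(\Delta/b)p-Y/2$. The unitary $e^{-it\mathcal P}$ displaces $x$ by $t\Delta/b$ and rotates the qubits:
$$
Z\to Z\cos t+X\sin t,\qquad X\to X\cos t-Z\sin t .
$$
Let $\mathcal E(t)$ be the mean energy of $e^{-it\mathcal P}\phi$. Direct substitution gives
$$
\frac{\mathcal E(t)+\mathcal E(-t)}2-\mathcal E(0)=\frac{N_*t^2}{2\eta}-(t\sin t+\cos t-1)(N_*-\Delta\nu)+(1-\cos t)\,w .
$$
For $|t|\le1$ we have $t^2/2-t^4/8\le t\sin t+\cos t-1\le t^2/2$. Also $1-1/\eta\ge\theta/2$. By Eq. (S.16),
$$
\frac{\mathcal E(t)+\mathcal E(-t)}2-\mathcal E(0)\le\frac{N_*t^2}2\left(-\frac\theta2+\frac{t^2}4+2r\right).
\tag{S.17}
$$

### The critical window

Take $\phi=\psi_0$ and $e=0$. The state $\mathcal P\psi_0$ is odd, and so is orthogonal to $\psi_0$. Letting $t\to0$ in Eq. (S.17), and taking $F(o)=o$ in Eq. (S.15), we obtain
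$$
\gamma\langle\mathcal P^2\rangle\le4N_*\langle O^2\rangle,\qquad\gamma\langle O^2\rangle\le2/N_* .
$$
If $\langle O^2\rangle\ge1/8$, then $\gamma\le16/N_*$.

Otherwise $|\langle[\mathcal P,O]\rangle|\ge1/2$. Indeed, this quantity equals $\eta^{-1/2}$ in the first case and $\langle X\rangle/N\ge1-4\langle O^2\rangle$ in the second. The uncertainty relation then gives
$$
\frac{\gamma}{16}\le\gamma\langle\mathcal P^2\rangle\langle O^2\rangle\le4N_*\langle O^2\rangle^2\le\frac{16}{N_*\gamma^2}.
$$
In either event $\gamma\le16N_*^{-1/3}$. This proves Eq. (4) when $N_*\theta^{3/2}\le1024$.

### The tunnelling regime

Now let $N_*\theta^{3/2}>1024$, and put
$$
\ell=\sqrt\theta/8,\qquad e_0=N_*\theta^2/64 .
$$
Every normalized state supported in $|O|\le\ell$ has mean energy greater than $E_0+e_0$. If not, Eq. (S.16) holds with $e=e_0$ and $r\le3\theta/32$. At $t^2=\theta/2$, the right side of Eq. (S.17) is then at most $-3e_0$. One of the two rotated states would have energy below $E_0$, which is impossible.

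We use this barrier in a decay estimate of Agmon type [18]. Let $\pi(\varrho)$ be the ground-state probability of $|O|\le\varrho$, and put $s=16/(N_*\theta)\ge2/N_*$. For $\varrho+s\le\ell$, take $F=1$ on $[-\varrho,\varrho]$, decreasing linearly to zero at $\pm(\varrho+s)$. The barrier and Eq. (S.15) give
$$
e_0\,\pi(\varrho)\le\mathcal D(F)\le\frac{2}{N_*s^2}\,\pi(\varrho+2s)=\frac{e_0}2\,\pi(\varrho+2s).
$$
Starting from $\varrho=\ell/2$, we can iterate this at least $\lfloor\ell/4s\rfloor$ times. Hence
$$
\pi(\ell/2)\le2^{\,1-N_*\theta^{3/2}/512}\le\tfrac12 .
$$

Finally, take the odd function $F$ that is linear on $[-\ell/4,\ell/4]$ and equals $\pm1$ outside. Then $\langle F(O)^2\rangle_{\psi_0}\ge1/2$. Since $2/N_*\le\ell/4$, Eq. (S.15) yields
$$
\gamma\le\frac{64}{N_*\ell^2}\,\pi(\ell/2)\le8\sqrt\theta\;2^{-N_*\theta^{3/2}/512}.
$$
This completes the proof of Eq. (4). ∎

## S.IV. Derivation of Equation (5)

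Subtracting $\lambda_{\min}(J)$ times the identity from $J$ changes $H_J$ only by a constant. We may therefore assume $J=DD^{\mathsf T}$ with $\|J\|\le(1+\theta)\Delta$. In Eq. (6) take $B=\omega D$, so that $\eta=\|J\|/\Delta$ for every $\omega$.

On the subspace with spin configuration $\sigma$, displace $x$ by $D^{\mathsf T}\sigma/\omega$. After the zero-point energy is removed, the Hamiltonian becomes $\omega\sum_ka_k^\dagger a_k+V_\omega$, where $\|V_\omega\|$ is bounded uniformly in $\omega$. The overlap of two displaced Gaussians shows that the compression of $V_\omega$ to the photon vacuum is
$$
-\Delta\sum_ie^{-J_{ii}/\omega}X_i-\sum_ih_iZ_i-\frac12\sum_{i,j}J_{ij}Z_iZ_j .
$$
On the orthogonal complement of the vacuum, the Hamiltonian is at least $\omega-\|V_\omega\|$. By the Schur complement formula, its lowest $2^N$ eigenvalues differ from those of the compression by $O(1/\omega)$ at fixed $N,J,h,\Delta$. They therefore converge to the eigenvalues of $H_J$ as $\omega\to\infty$.

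For $\omega\ge\Delta$ we have $\mu=\Delta$ and $N_*=N$. The constants in Eq. (3) are independent of $\omega$, so the limit gives Eq. (5).

For the reverse bound, let $D$ be the single column with entries $\sqrt{(1+\theta)\Delta/N}$, and take $h=0$. The same limit, applied to Eq. (4), proves the claim for $J_{ij}=(1+\theta)\Delta/N$. ∎
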